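# Maximizing Utility Subject to Ruin Constraints: A Sharp Threshold for Gambling in a Black–Scholes Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value-at-risk constraint on terminal wealth can make an investor hold more stock than she would without it. We study when a constraint on the path of wealth has this effect. The market is Black–Scholes, and the utility of terminal wealth has relative risk aversion bounded away from zero and infinity. Call a floor *moderate* if it grows no faster than the investor's certainty-equivalent rate of return. Under arbitrary bounds on the probabilities of falling below moderate floors, every optimal strategy holds between zero and the Merton amount in the stock. An optimal strategy exists, in the weak formulation, whenever the bounds are feasible.

The threshold is sharp. Take a smooth floor that grows faster than the riskless asset, and a ruin tolerance strictly between its lower feasibility limit and Merton's ruin probability. The optimal strategy is then unique, and it exceeds the Merton amount with positive probability exactly when the floor is not moderate. We also prove the first result for lifetime consumption, with a lower threshold, when relative risk aversion is a constant $R\ge1$ and the hazard rate is non-decreasing.

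## 1. Introduction

Bayraktar and Young (2012) maximized expected utility of consumption under an upper bound on the probability of lifetime ruin. They contrasted this bound, which involves the whole path of wealth, with the terminal constraints of Basak and Shapiro (2001) and Boyle and Tian (2007). The best-known fact about terminal constraints is that they can backfire. Basak and Shapiro showed that an investor who must keep $\mathbb P(X_T<L)$ small holds more stock than the investor of Merton (1971) in some states, and loses more in the worst states. It is natural to ask whether a constraint on ruin has the same defect. The question also concerns intra-horizon value-at-risk and expected shortfall, which are risk measures of minimum wealth; see Bakshi and Panayotov (2010) and Farkas et al. (2021).

We answer this question in a Black–Scholes market, for utilities of terminal wealth whose relative risk aversion lies between two positive constants. Ruin means that wealth falls below a positive floor $L_t$. Unlike in Bayraktar and Young (2012), the investor continues afterwards, so the size of her losses matters. Let $\pi^M(t,x)$ be the amount that Merton's investor holds in the stock. The deciding condition is

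$$L_t'\le rL_t+\tfrac12(\mu-r)\,\pi^M(t,L_t).\tag{1.1}$$

For constant relative risk aversion $R$ and Sharpe ratio $\theta$, it says that the floor grows at a rate of at most $r+\theta^2/(2R)$.

Theorem 3.1 covers any system of ruin bounds for floors that satisfy (1.1), with any horizons and independent lifetimes. It also covers every monotone law-invariant constraint on minimum wealth. Under such constraints, every optimal strategy satisfies $0\le\pi_t\le\pi^M(t,X_t)$, and the market value of its shortfall below each level is at most Merton's. Thus the excess exposure found by Basak and Shapiro disappears, and their comparison of the market values of losses is reversed. Theorem 3.2 solves the problem with one smooth floor that grows faster than the riskless asset, at every binding interior tolerance, and shows that (1.1) is then also necessary. Theorem 4.1 treats lifetime consumption for $R\ge1$ and a non-decreasing hazard rate.

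The main tool is a random change of time. We show that the indirect utility of an arbitrary strategy, when suitably slowed down, is the indirect utility of a strategy that never exceeds Merton's. Slowing down postpones ruin at all floors satisfying (1.1) at once, and it costs no expected utility. The argument needs no Lagrange multipliers and no regularity of the constrained value function.

Several earlier results are related. Cuoco et al. (2008) remove the gambling effect by recomputing value-at-risk continually with the portfolio weights frozen, which amounts to a pointwise bound on the portfolio. El Karoui et al. (2005) treat floors that may never be crossed. Xia (2011) compares the unconstrained portfolios of investors with different risk aversions. For logarithmic utility and constant proportions, it is classical that betting more than the Kelly fraction sacrifices both growth and security (MacLean et al., 1992). Busseti et al. (2016) and Zhang et al. (2026) study Kelly betting in the presence of a lower wealth level. Our Lemma 2.2 is a dynamic, finite-horizon form of that classical principle for general utilities.

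Changes of time are a familiar device in goal problems; see Pestien and Sudderth (1985). For Theorem 3.2, we combine the multiplier argument of Bayraktar and Young (2012) with the duality for discretionary stopping of Karatzas and Wang (2000). To our knowledge, the time change of Lemma 2.2 and the threshold (1.1) are new.

Section 2.1 formulates the problem, and Section 2.2 constructs the time change. Section 3.1 proves Theorem 3.1. Section 3.2 solves a penalized problem, from which Section 3.3 derives Theorem 3.2. Section 4 treats consumption.

## 2. Maximizing Utility Subject to Ruin Constraints

We first describe the market and the constraints. We then show how to improve a strategy that holds more stock than Merton's.

### 2.1. Statement of the Problem

The riskless asset earns interest at rate $r\ge0$. The stock follows $dS_t=\mu S_t\,dt+\sigma S_t\,dW_t$, with $\mu>r$ and $\sigma>0$. Put $\theta=(\mu-r)/\sigma$, and fix a horizon $T$ and an initial wealth $x_0>0$.

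We use the weak formulation. A *strategy* consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ in that filtration, and a progressively measurable process $\pi$ with $\int_0^T\pi_t^2\,dt<\infty$. Its wealth

$$dX_t=[rX_t+(\mu-r)\pi_t]\,dt+\sigma\pi_t\,dW_t,\qquad X_0=x_0,\tag{2.1}$$

must be strictly positive on $[0,T]$. The investor maximizes $\mathbb E\,U(X_T)$, where $U\in C^2(0,\infty)$, $U'>0$, and

$$0<\underline R\le -xU''(x)/U'(x)\le\overline R<\infty .\tag{2.2}$$

Let $V(t,x)$ be the value function without constraints. Let $\pi^M(t,x)$ be the corresponding optimal amount in the stock, and $X^M$ the optimal wealth. Put $H_t=\exp(-\theta W_t-\theta^2t/2)$ and $d\mathbb Q=H_T\,d\mathbb P$.

**Remark 2.1.** Discounting all amounts and replacing $U$ by $U(e^{rT}\cdot)$ reduces Sections 2 and 3 to the case $r=0$. We make this reduction in their proofs. Then $dX_t=\sigma\pi_t(dW_t+\theta\,dt)$, and $X$ is a $\mathbb Q$-supermartingale.

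**Lemma 2.1.**

(a) *$V$ and $V_x$ are continuous on $[0,T]\times(0,\infty)$ and smooth for $t<T$. Each $V(t,\cdot)$ is an increasing bijection from $(0,\infty)$ onto $\mathcal I:=U((0,\infty))$.*

(b) *For $t<T$,*

$$\sigma\pi^M=-\theta\frac{V_x}{V_{xx}}\in\Big[\frac{\theta x}{\overline R},\frac{\theta x}{\underline R}\Big],\qquad V_t+\Big[rx+\tfrac12(\mu-r)\pi^M\Big]V_x=0.\tag{2.3}$$

(c) *Every strategy has $\mathbb E\,U(X_T)^+<\infty$. For every stopping time $\eta\le T$, we have $\mathbb E[U(X_T)\mid\mathcal F_\eta]\le V(\eta,X_\eta)$, with equality only if the strategy is Merton's after $\eta$.*

*Proof.* This is standard duality; see Karatzas and Shreve (1998, Chapter 3). Let $I=(U')^{-1}$ and $\tilde U(y)=\sup_{x>0}(U(x)-xy)$. By (2.2), the functions $U$, $\tilde U$, $I$ and $I'$ grow at most like powers at zero and infinity. Set

$$\tilde V(t,y)=\mathbb E\,\tilde U(yH_{T-t}),\qquad \mathcal X(t,y)=-\tilde V_y(t,y)=\mathbb E[H_{T-t}I(yH_{T-t})].$$

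These functions are continuous. For $t<T$ they are smooth, and $\tilde V_t+\frac12\theta^2y^2\tilde V_{yy}=0$. The ratio $-yI'/I$ lies in $[1/\overline R,1/\underline R]$, and hence so does $-y\mathcal X_y/\mathcal X$.

We have $V(t,x)=\min_y(\tilde V(t,y)+xy)$. At $x=\mathcal X(t,y)$, this gives $V_x=y$, $V=\mathbb E\,U(I(yH_{T-t}))$ and $\sigma\pi^M=-\theta y\mathcal X_y$. Parts (a) and (b) follow.

For (c), use $U(X_T)\le\tilde U(yH_T/H_\eta)+yX_TH_T/H_\eta$ with $y=V_x(\eta,X_\eta)$, and take conditional expectations. Equality forces $X_T=I(yH_T/H_\eta)$ and makes $X$ a $\mathbb Q$-martingale after $\eta$. ∎

We call a strategy *cautious* if

$$0\le\pi_t\le\pi^M(t,X_t)\qquad dt\otimes d\mathbb P\text{-a.e.}$$

A cautious strategy invests a bounded proportion of wealth. Its terminal wealth therefore has moments of all real orders, bounded uniformly over cautious strategies. In particular, its expected utility is finite.

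A *floor* is a continuous function $L:[0,T]\to(0,\infty)$. Its time of ruin is $\tau_L=\inf\{t\le T:X_t<L_t\}$, with $\inf\emptyset=\infty$. The floor is *moderate* if $t\mapsto V(t,L_t)$ is non-increasing. By (2.3), a $C^1$ floor is moderate exactly when (1.1) holds on $[0,T)$. In particular, $L_0e^{gt}$ is moderate whenever $g\le r+\theta^2/(2\overline R)$. So constant floors, and floors growing at the riskless rate, are moderate for every $U$.

For positive continuous paths, write $\omega'\succeq\omega$ if

$$\min_{s\le t}V(s,\omega'_s)\ge\min_{s\le t}V(s,\omega_s)\qquad\text{for all }t\le T.\tag{2.4}$$

Suppose that $\omega'\succeq\omega$, that $L$ is moderate, and that $\omega'_t<L_t$. Then $V(s,\omega_s)<V(t,L_t)\le V(s,L_s)$ for some $s\le t$, so $\omega_s<L_s$. Hence $\omega'$ is ruined no earlier than $\omega$ at every moderate floor.

A *ruin constraint* is a set $\mathcal A$ of laws on $C([0,T];(0,\infty))$ with the following property: if the law of $X$ is in $\mathcal A$ and $X'\succeq X$ almost surely, then the law of $X'$ is in $\mathcal A$. A strategy is *feasible* if the law of its wealth is in $\mathcal A$. The constraint is *closed* if $\mathcal A$ is weakly closed.

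**Remark 2.2.** The following are ruin constraints.

1. The bound $\mathbb P(\tau_L<\tau_d)\le\varphi$, where $L$ is moderate and $\tau_d$ is an independent time of death with any given law. It is closed, because $\{(\omega,s):\tau_L(\omega)<s\}$ is open. A constant $\tau_d$ gives a bound on intra-horizon value-at-risk.
2. A bound on any monotone law-invariant risk measure of $\min_{s\le t}e^{-gs}X_s$, where $t\le T$ and $g\le r+\theta^2/(2\overline R)$. Expected shortfall gives a closed constraint.
3. Any intersection of ruin constraints.

### 2.2. Slowing Down a Strategy

**Lemma 2.2.** *Let $X$ be the wealth of a strategy. On the same probability space, with a new filtration and Brownian motion, there is a cautious strategy whose wealth satisfies*

$$X'\succeq X\quad\text{a.s.},\qquad \mathbb E\,U(X'_T)\ge\mathbb E\,U(X_T).$$

*If the given strategy is not cautious, the last inequality can be made strict.*

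*Proof.* **Step 1: indirect utility.** For $t<T$ and $z\in\mathcal I$, let $A(t,z)$ be the value of $\sigma\pi^MV_x$ at the point $(t,x)$ with $V(t,x)=z$. The function $A$ is smooth and positive. Put

$$Z_t=V(t,X_t),\qquad \alpha_t=\sigma\pi_tV_x(t,X_t),\qquad A_t=A(t,Z_t).$$

Itô's formula and (2.3) give

$$dZ_t=\alpha_t\,dW_t-\frac{\theta(\alpha_t-A_t)^2}{2A_t}\,dt,\qquad t<T.\tag{2.5}$$

The strategy is cautious exactly when $0\le\alpha_t\le A_t$ almost everywhere.

**Step 2: the clock.** We use two choices of a process $e$ with values in $(0,1]$:

$$e_t=1\qquad\text{or}\qquad e_t=\frac{A_t}{|\alpha_t|+|\alpha_t-A_t|}.\tag{2.6}$$

For $t,s\in[0,T)$, define

$$a(t,s)=\frac{|\alpha_t|}{A(s,Z_t)}+e_t\,\frac{|\alpha_t-A_t|}{\sqrt{A_t\,A(s,Z_t)}}>0.\tag{2.7}$$

With either choice, $a(t,t)\ge1$, and equality holds if $0\le\alpha_t\le A_t$. Consider, path by path, the equation

$$\kappa'(t)=a(t,\kappa(t))^2,\qquad\kappa(0)=0.$$

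On compact subsets of $[0,T)^2$, both $a^2$ and its derivative in $s$ are bounded by a random multiple of the integrable function $1+\alpha_t^2$. Carathéodory's theorem gives a unique maximal solution, on an interval $[0,\eta)$. Picard iteration shows that it is adapted.

The difference $d(t)=\kappa(t)-t$ satisfies $d'=a(t,t)^2-1+b_t\,d$ for some locally integrable $b$. Hence $\kappa(t)\ge t$, and maximality gives $\kappa(\eta-)=T$.

Let $\gamma$ be the inverse of $\kappa$, with $\gamma_T=\eta$. It is a continuous increasing family of stopping times, and $\gamma_s\le s$. Write $a_t=a(t,\kappa(t))$, and take $\operatorname{sgn}0=1$. By Lévy's theorem,

$$\hat W_s=\int_0^{\gamma_s}\operatorname{sgn}(\alpha_t)\,a_t\,dW_t,\qquad 0\le s\le T,$$

is a Brownian motion in the filtration $(\mathcal F_{\gamma_s})$.

**Step 3: the new wealth.** For $s=\kappa(t)$, set

$$\hat Z_s=Z_t,\qquad\hat A_s=A(s,\hat Z_s),\qquad\hat\alpha_s=|\alpha_t|/a_t.$$

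By (2.7), we have $0\le\hat\alpha_s\le\hat A_s$ and

$$\frac{(\hat\alpha_s-\hat A_s)^2}{\hat A_s}\,ds=\frac{(|\alpha_t|-a_t\hat A_s)^2}{\hat A_s}\,dt=e_t^2\,\frac{(\alpha_t-A_t)^2}{A_t}\,dt .$$

Changing time in (2.5) therefore yields

$$d\hat Z_s=\hat\alpha_s\,d\hat W_s-\frac{\theta(\hat\alpha_s-\hat A_s)^2}{2\hat A_s}\,ds-dD_s,$$

where

$$D_s=\int_0^{\gamma_s}(1-e_t^2)\,\frac{\theta(\alpha_t-A_t)^2}{2A_t}\,dt.$$

Define $\hat X$ on $[0,T]$ by $V(s,\hat X_s)=Z_{\gamma_s}$. It is positive and continuous by Lemma 2.1(a). Put $\sigma\hat\pi_s=\hat\alpha_s/V_x(s,\hat X_s)$, so that $0\le\hat\pi_s\le\pi^M(s,\hat X_s)$. Itô's formula for the inverse of $V(s,\cdot)$ reverses the calculation in Step 1 and gives

$$d\hat X_s=\sigma\hat\pi_s(d\hat W_s+\theta\,ds)-d\Delta_s,\qquad \Delta_s=\int_0^s\frac{dD_v}{V_x(v,\hat X_v)}.$$

Since $\hat\pi$ is bounded on each path and $\hat X$ is continuous at $T$, this identity extends to $T$ with $\Delta_T<\infty$.

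Thus $X'=\hat X+\Delta$ is the wealth of the strategy $\hat\pi$. We have $V(s,X'_s)\ge Z_{\gamma_s}$ and $\gamma_s\le s$, so $X'\succeq X$. By Lemma 2.1(c),

$$\mathbb E\,U(X'_T)\ge\mathbb E\,U(\hat X_T)=\mathbb E\,V(\eta,X_\eta)\ge\mathbb E\,U(X_T).\tag{2.8}$$

With the choice $e\equiv1$, we have $\Delta\equiv0$, and the new strategy is cautious. This proves the first assertion.

**Step 4: strict improvement.** Suppose that the given strategy is not cautious. If $\mathbb E\,U(X_T)=-\infty$, Step 3 already gives a strict improvement. Otherwise, use the second choice in (2.6).

Let $t_0$ be the infimum of the times $t$ for which $\int_0^t\mathbf 1_{\{\alpha_v\notin[0,A_v]\}}\,dv>0$. Then $\mathbb P(t_0<T)>0$. On that event, uniqueness gives $\kappa(t)=t$ for $t\le t_0$, so $\eta>t_0$. The integrand of $D$ is positive whenever $\alpha_t\notin[0,A_t]$. Hence $\Delta_T>0$ on that event, and the first inequality in (2.8) is strict. Applying the first assertion to $X'$ completes the proof. ∎

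## 3. Main Results

We first draw the consequences of Lemma 2.2. We then solve the problem for a floor that grows faster than the riskless asset, and use the solution to show that (1.1) is sharp.

### 3.1. Moderate Floors

We need a standard compactness argument. The processes $k^n$ below will be used only in Section 4.

**Lemma 3.1.** *For each $n$, let $v^n$ and $k^n$ be progressively measurable on a space with a Brownian motion $W^n$. Suppose that $0\le v^n\le C$ and $0\le k^n_t\le\nu(t)$, for a constant $C$ and a continuous function $\nu$. Then a subsequence of*

$$\Big(\int_0^\cdot v^n\,dW^n,\ \int_0^\cdot(v^n)^2\,dt,\ \int_0^\cdot v^n\,dt,\ \int_0^\cdot k^n\,dt\Big)$$

*converges in law, for locally uniform convergence, to a process of the form $(\int v\,dW,\int v^2\,dt,\int\bar v\,dt,\int k\,dt)$. Here $W$ is a Brownian motion, the integrands are progressively measurable, $0\le\bar v\le v\le C$, and $0\le k\le\nu$.*

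*Proof.* Kolmogorov's criterion gives tightness. Let $(M,B^1,B^2,B^3)$ be a limit, with the filtration that it generates. Uniform moment bounds show that $M$ and $M^2-B^1$ are martingales.

The bounds on the increments of the last three components pass to the limit. So does the inequality $(B^2_t-B^2_s)^2\le(t-s)(B^1_t-B^1_s)$. Let $v^2$, $\bar v$ and $k$ be the derivatives of $B^1$, $B^2$ and $B^3$, with $v\ge0$. They satisfy the stated inequalities. Finally, $M=\int v\,dW$ for a Brownian motion $W$ on an extension of the space (Karatzas and Shreve, 1991, Theorem 3.4.2). ∎

**Theorem 3.1.** *Assume (2.2), and let $\mathcal A$ be a ruin constraint for which some strategy is feasible.*

(i) *For every feasible strategy that is not cautious, there is a feasible cautious strategy with strictly larger expected utility. In particular, every optimal strategy is cautious.*

(ii) *If $\mathcal A$ is closed, an optimal strategy exists.*

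(iii) *Every cautious strategy, and hence every optimal one, satisfies*

$$\mathbb E^{\mathbb Q}(K-X_T)^+\le\mathbb E^{\mathbb Q}(K-X^M_T)^+\qquad\text{for all }K>0.$$

*Proof.* Part (i) follows from Lemma 2.2 and the definition of a ruin constraint.

For (ii), take a maximizing sequence of feasible cautious strategies. Apply Lemma 3.1 to $v^n=\sigma\pi^n/X^n\in[0,\theta/\underline R]$. Along a subsequence, $X^n$ converges in law to

$$X^\infty_t=x_0\exp\Big(\int_0^tv\,dW+\int_0^t\big(\theta\bar v-\tfrac12v^2\big)\,ds\Big).$$

The law of $X^\infty$ is in $\mathcal A$. By uniform integrability, $\mathbb E\,U(X^n_T)\to\mathbb E\,U(X^\infty_T)$. Replacing $\bar v$ by $v$ gives the wealth $X\ge X^\infty$ of a strategy. This strategy is feasible and optimal.

For (iii), we use the convexity argument of El Karoui et al. (1998). Define

$$p(t,x)=\mathbb E\big[H_{T-t}\,(K-I(yH_{T-t}))^+\big],\qquad\text{where }x=\mathcal X(t,y).$$

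This is the price of a put on Merton's wealth. It is bounded and continuous. For $t<T$, it is smooth and solves $p_t+\frac12(\sigma\pi^M)^2p_{xx}=0$.

Differentiating $p$ and $\mathcal X$ with respect to $y$ shows that $-p_x$ is the probability of $\{z>\log U'(K)\}$ under the density proportional to

$$e^{2z}\,|I'(e^z)|\,\exp\Big(-\frac{(z-\log y+\varsigma/2)^2}{2\varsigma}\Big),\qquad\varsigma=\theta^2(T-t).$$

These densities increase with $y$ in the likelihood ratio order. So $-p_x$ increases with $y$ and decreases with $x$; that is, $p_{xx}\ge0$.

For a cautious strategy, the $\mathbb Q$-drift of $p(t,X_t)$ is $\frac12\sigma^2[\pi_t^2-\pi^M(t,X_t)^2]\,p_{xx}\le0$. Thus $p(t,X_t)$ is a bounded $\mathbb Q$-supermartingale, which proves (iii). ∎

### 3.2. Solution of the Penalized Problem

In the rest of Section 3, we fix a floor with

$$L\in C^1[0,T],\qquad L'>rL\ \text{ on }[0,T],\qquad L_0<x_0,\tag{3.1}$$

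and we work in discounted units, so that $L'>0$. Put $\ell(t)=V(t,L_t)$. By Lemma 2.1, $\ell'$ is bounded on $[0,T)$. Continuity of wealth gives $\{\tau_L<\infty\}=\{\tau_L<T\}$.

For $\lambda>0$, $t<T$ and $x>L_t$, let

$$F(t,x)=\sup\big\{\mathbb E\,U(X_T)-\lambda\,\mathbb P(\tau_L<T)\big\},\tag{3.2}$$

where the supremum is over strategies that start from $x$ at time $t$. The dual of (3.2) is an optimal stopping problem for the process $dY_s=-\theta Y_s\,dW_s$. Define

$$G(t,y)=\ell(t)-\lambda-yL_t,\qquad \hat U(y)=\max_{x\ge L_T}\,(U(x)-xy),$$

$$\Pi(\tau)=G(\tau,Y_\tau)\mathbf 1_{\{\tau<T\}}+\hat U(Y_T)\mathbf 1_{\{\tau=T\}},\qquad u(t,y)=\sup_{t\le\tau\le T}\mathbb E_{t,y}\,\Pi(\tau).$$

Let $w=u-G\ge0$. For the problem started at time $t$, put

$$\tau^*=\inf\{s\ge t:w(s,Y_s)=0\}\wedge T,\qquad \xi=L_{\tau^*}\mathbf 1_{\{\tau^*<T\}}+\big(L_T\vee I(Y_T)\big)\mathbf 1_{\{\tau^*=T\}}.$$

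The reward jumps upward at $T$, but the jump can be removed. Let $\bar u(t,y)=\mathbb E_{t,y}\hat U(Y_T)$. The reward $G\vee\bar u$ gives the same value, is continuous up to $T$, and has power growth. Standard optimal stopping theory (Peskir and Shiryaev, 2006) then gives three facts:

- $u$ is continuous.
- $u(s,Y_s)$ is a supermartingale of class (D). By the Markov property, this holds in every filtration in which $W$ is a Brownian motion.
- $u(s,Y_s)$ is a martingale until $u=G\vee\bar u$.

Once the non-negative supermartingale $(u-\bar u)(s,Y_s)$ vanishes, it stays at zero. So $u(s,Y_s)$ is a martingale until $\tau^*$, and $\tau^*$ is optimal. Consequently, $u$ is smooth on $\mathcal C=\{(t,y):t<T,\ w(t,y)>0\}$, and

$$u_t+\tfrac12\theta^2y^2u_{yy}=0\qquad\text{on }\mathcal C.\tag{3.3}$$

**Lemma 3.2.** *Let $t<T$.*

(a) *The function $w(t,\cdot)$ is convex, non-increasing and $C^1$, and $w(t,\infty)=0$.*

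(b) *The section of $\mathcal C$ at $t$ is an interval $(0,b(t))$, with $0<b(t)\le\infty$. On this interval, $u_{yy}>0$ and $-u_y(t,y)=\mathbb E_{t,y}[Y_{\tau^*}\xi]/y$. The function $-u_y(t,\cdot)$ maps the interval onto $(L_t,\infty)$.*

*Proof.* (a) Put $h(y)=\hat U(y)-U(L_T)+yL_T$. This function is non-negative, convex and non-increasing. Integration by parts gives

$$w(t,y)=\sup_\tau\mathbb E_{t,y}\Big[\int_t^\tau\big(\ell'(s)-Y_sL'_s\big)\,ds+\big(\lambda+h(Y_T)\big)\mathbf 1_{\{\tau=T\}}\Big].\tag{3.4}$$

So $w(t,\cdot)$ is convex and non-increasing. The pathwise supremum over $\tau$ of the bracket is integrable and non-increasing in $y$. On each path it is zero for all large $y$, because $\ell'$ is bounded and $\min L'>0$. Hence $w(t,\infty)=0$.

To prove differentiability, let $\mathsf P_\delta f(y)=\mathbb Ef(yH_\delta)$. For $t+\delta<T$, the function $u^\delta=\mathsf P_\delta u(t+\delta,\cdot)$ is smooth. The martingale properties above and $u\ge G$ give

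$$0\le u(t,y)-u^\delta(y)\le\mathbb E_{t,y}\big[\big(G(\tau^*,Y_{\tau^*})-G(t+\delta,Y_{t+\delta})\big)\mathbf 1_{\{\tau^*<t+\delta\}}\big]\le C\delta(1+y),$$

with $C$ independent of $t$. Applying this estimate at time $t+\delta$, for small $\delta$, we find that $u^\delta-u^{2\delta}=\mathsf P_\delta f$ with $|f(y)|\le C\delta(1+y)$.

Now $(\mathsf P_\delta f)'(y)=-\mathbb E[f(yH_\delta)W_\delta]/(\theta\delta y)$. So the derivative of $u^\delta-u^{2\delta}$ is at most $C'\sqrt\delta\,(1+1/y)$ in absolute value. These bounds are summable along $\delta=2^{-n}$. Therefore $u^{\delta}$ converges to $u(t,\cdot)$ locally in $C^1$ along this sequence.

(b) We have $u(t,0+)\ge\bar u(t,0+)=U(\infty)>G(t,0)$. Together with (a), this shows that the section is a non-empty interval $(0,b(t))$. By (a), $-u_y=L_t-w_y$ exceeds $L_t$ on this interval and tends to $L_t$ as $y\uparrow b(t)$.

Suppose that $-u_y(t,\cdot)\le K$ for some finite $K$. The reward is dominated by the martingale $\tilde V(s,Y_s)$, so $u\le\tilde V$. Then

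$$V(t,K)\ge\inf_y\,(u(t,y)+Ky)=u(t,0+)\ge U(\infty),$$

which contradicts Lemma 2.1(a). Thus $-u_y(t,0+)=\infty$, and the range is as claimed.

The non-negative function $y^2u_{yy}$ also solves (3.3). If it vanished at a point of the section, the strong maximum principle would make it vanish on the whole section. Then $u_y(t,\cdot)$ would be constant there, which is false.

Finally, use the same random variables $\tau^*$ and $\xi$ for another starting point $y'$. This gives $u(t,y')\ge u(t,y)-(y'-y)\,\mathbb E_{t,y}[Y_{\tau^*}\xi]/y$, which identifies $u_y$. ∎

**Lemma 3.3.** *For $t<T$ and $x>L_t$,*

$$F(t,x)=\min_{y>0}\,(u(t,y)+xy).\tag{3.5}$$

*Problem (3.2) has the following unique solution. Start $Y$ at the minimizer in (3.5). Before $\tau^*$, take*

$$X_s=-u_y(s,Y_s),\qquad\sigma\pi_s=\theta Y_s\,u_{yy}(s,Y_s),\tag{3.6}$$

*and after $\tau^*$ follow Merton's strategy. For this solution, $\tau_L\wedge T=\tau^*$.*

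Uniqueness means that every solution, on any space, is this functional of its Brownian motion.

*Proof.* Take $t=0$ to simplify notation. By Lemma 3.2, the minimizer $y$ is unique, $(0,y)\in\mathcal C$, and $\mathbb E^{\mathbb Q}\xi=x$.

For any strategy, put $\eta=\tau_L\wedge T$. Then $X_\eta=L_\eta$ on $\{\eta<T\}$, and $X_T\ge L_T$ on $\{\eta=T\}$. Hence

$$\begin{aligned}\mathbb E\,U(X_T)-\lambda\,\mathbb P(\eta<T)&\le\mathbb E\big[V(\eta,X_\eta)-\lambda\mathbf 1_{\{\eta<T\}}\big]\\&\le\mathbb E\big[\Pi(\eta)+Y_\eta X_\eta\big]\le u(0,y)+xy.\end{aligned}\tag{3.7}$$

Now replicate the payment $\xi$ at time $\tau^*$, and follow Merton's strategy afterwards. By the Markov property and Lemma 3.2(b), the wealth before $\tau^*$ is $-u_y(s,Y_s)>L_s$. Itô's formula gives the portfolio in (3.6). Since $\tau_L\ge\tau^*$, this strategy earns at least $\mathbb E[\Pi(\tau^*)+Y_{\tau^*}\xi]=u(0,y)+xy$. This proves (3.5) and optimality.

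Conversely, any solution gives equality throughout (3.7). Then $\eta$ is an optimal stopping time, so $\eta\ge\tau^*$. Also, $X_T=L_T\vee I(Y_T)$ on $\{\eta=T\}$. Because $L$ is strictly increasing, it follows that $X_\eta\ge\xi$, with strict inequality on $\{\eta>\tau^*\}$.

But $\mathbb E^{\mathbb Q}X_\eta\le x=\mathbb E^{\mathbb Q}\xi$. So $\eta=\tau^*$, and up to that time $X$ is the $\mathbb Q$-martingale with final value $\xi$. After that time, the strategy is Merton's by Lemma 2.1(c). ∎

**Remark 3.1.** Started from $(0,y)\in\mathcal C$, the process $(t,Y_t)$ has positive probability of reaching any neighborhood of any point of $\{w>0,\ t>0\}$ without leaving $\{w>0\}$. To see this, note that $\{w>0\}$ is relatively open in $[0,T]\times(0,\infty)$. Its sections are the intervals $(0,b(t))$, with $b(T)=\infty$ because $w(T,\cdot)\ge\lambda$. By compactness, it contains a strip $[0,T]\times(0,\varepsilon)$. The two points can therefore be joined, within $\{w>0\}$, by the graph of a continuous path that descends quickly to the strip and rises quickly at the end. With positive probability, $Y$ stays uniformly close to this path.

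### 3.3. Probability of Ruin and Sharpness of the Threshold

Let $X^\lambda$ be the solution in Lemma 3.3 started from $(0,x_0)$, and let $\psi(\lambda)$ be its probability of ruin. Let $\varphi^M$ be the probability of ruin of $X^M$. Let $\underline\varphi$ be the infimum of $\mathbb P(\tau_L<T)$ over all strategies with finite expected utility.

**Lemma 3.4.** *The function $\psi$ is continuous and non-increasing on $(0,\infty)$. Moreover, $\psi<\varphi^M$, $\psi(0+)=\varphi^M$, and $\psi(\infty)=\underline\varphi$.*

*Proof.* Adding the optimality inequalities for $\lambda$ and $\lambda'$ gives $(\lambda-\lambda')(\psi(\lambda)-\psi(\lambda'))\le0$, as in Bayraktar and Young (2012).

By Remark 3.1, $X^\lambda_T=L_T$ with positive probability, whereas $X^M_T$ has no atoms. So $\mathbb E\,U(X^\lambda_T)<V(0,x_0)$. Comparing $X^\lambda$ with $X^M$ in (3.2) now gives $\psi(\lambda)<\varphi^M$.

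For continuity, let $\lambda_n\to\lambda>0$, and index the corresponding objects by $n$. Both $u_n\to u$ and $w_n\to w$ uniformly. By convexity and uniqueness of the minimizer in (3.5), $y_n\to y$. Thus $w_n(t,y_nH_t)\to w(t,yH_t)$ uniformly on $[0,T]$, almost surely. It follows that $\liminf\tau^*_n\ge\tau^*$, and that $\tau_n^*=T$ eventually on $\{\tau^*=T\}$. Hence $\liminf\xi_n\ge\xi$.

All these payments have $\mathbb Q$-mean $x_0$, so $\xi_n\to\xi$ in $L^1(\mathbb Q)$. On $\{\tau^*<T,\ \tau_n^*=T\}$, we have $\xi<L_T\le\xi_n$. The probability of this event therefore tends to zero, and $\psi(\lambda_n)\to\psi(\lambda)$.

Next, $\mathbb E\,U(X^\lambda_T)\ge V(0,x_0)-\lambda$. With $y_0=V_x(0,x_0)$, this gives

$$\mathbb E\big[\tilde U(y_0H_T)+y_0H_TX^\lambda_T-U(X_T^\lambda)\big]\le\lambda.$$

The integrand is a non-negative convex function of $X^\lambda_T$ that vanishes only at $X^M_T$. So $X_T^\lambda\to X^M_T$ in probability as $\lambda\downarrow0$. The $\mathbb Q$-means agree, so the convergence also holds in $L^1(\mathbb Q)$. By Doob's inequality, the paths converge uniformly in probability. Since $\{\tau_L<T\}$ is open in path space, $\psi(0+)\ge\varphi^M$.

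Finally, every strategy with finite expected utility satisfies

$$\lambda\big[\psi(\lambda)-\mathbb P(\tau_L<T)\big]\le V(0,x_0)-\mathbb E\,U(X_T).$$

Letting $\lambda\to\infty$ gives $\psi(\infty)=\underline\varphi$. ∎

**Theorem 3.2.** *Assume (2.2) and (3.1). Then $\underline\varphi<\varphi^M$. For each $\varphi\in(\underline\varphi,\varphi^M)$, the problem*

$$\text{maximize }\ \mathbb E\,U(X_T)\quad\text{subject to}\quad\mathbb P(\tau_L<T)\le\varphi\tag{3.8}$$

*has a unique solution. It is $X^\lambda$ for any $\lambda$ with $\psi(\lambda)=\varphi$, and so it is adapted to the stock price.*

*This solution is cautious if and only if (1.1) holds on $[0,T)$. If (1.1) fails at some time, then $\pi_t>\pi^M(t,X_t)$ on a set of positive $dt\otimes d\mathbb P$ measure.*

*Proof.* Lemma 3.4 gives $\underline\varphi<\varphi^M$ and a multiplier $\lambda$ with $\psi(\lambda)=\varphi$. A feasible strategy with at least the expected utility of $X^\lambda$ also solves (3.2). By Lemma 3.3, it equals $X^\lambda$. This proves existence and uniqueness.

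If (1.1) holds, the constraint in (3.8) is a ruin constraint, and the solution is cautious by Theorem 3.1(i).

For the converse, suppose that $\pi_t\le\pi^M(t,X_t)$ almost everywhere. Write the portfolio (3.6) in feedback form:

$$\sigma\pi^*(t,x)=\theta y\,u_{yy}(t,y),\qquad\text{where }x=-u_y(t,y).$$

By Remark 3.1 and continuity, $\pi^*\le\pi^M$ throughout $\{0<t<T,\ x>L_t\}$. On this set, $F$ is smooth by Lemma 3.2 and the implicit function theorem. Equations (3.3) and (3.5) give

$$F_x=y,\qquad F_t=u_t=-\tfrac12\theta\sigma\pi^*F_x.\tag{3.9}$$

Suppose now that (1.1) fails. Then there are times $0<t_0<t_1<T$ such that $\ell(t)<\ell(t_1)$ for all $t\in[t_0,t_1)$. Define the curve $x(t)$ on $[t_0,t_1]$ by

$$V(t,x(t))=\ell(t_1).$$

It lies strictly above the floor before $t_1$ and meets the floor at $t_1$. By (2.3), $x'(t)=\frac12\theta\sigma\pi^M(t,x(t))$. Hence (3.9) gives

$$\frac{d}{dt}F(t,x(t))=\tfrac12\theta\sigma\,(\pi^M-\pi^*)\,F_x\ge0,\qquad t_0\le t<t_1.$$

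For every $y>0$, it follows from (3.5) that

$$F(t_0,x(t_0))\le\lim_{t\uparrow t_1}\big(u(t,y)+x(t)\,y\big)=\ell(t_1)-\lambda+w(t_1,y).$$

Letting $y\to\infty$, we obtain $F(t_0,x(t_0))\le\ell(t_1)-\lambda$.

On the other hand, Merton's wealth $\mathcal X(t,Y_t)$, started from $x(t_0)>L_{t_0}$, avoids ruin with positive probability, because $Y$ has full support on positive paths. Using Merton's strategy in (3.2) gives

$$F(t_0,x(t_0))>V(t_0,x(t_0))-\lambda=\ell(t_1)-\lambda.$$

This contradiction completes the proof. ∎

Theorems 3.1 and 3.2 together settle the case of power or logarithmic utility and exponential floors.

**Corollary 3.1.** *Let relative risk aversion be a constant $R>0$, and let $L_t=L_0e^{gt}$ with $0<L_0<x_0$, in undiscounted units.*

(i) *If $g\le r+\theta^2/(2R)$, then (3.8) has a solution whenever it is feasible. Every solution invests a proportion of wealth between $0$ and $(\mu-r)/(\sigma^2R)$.*

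(ii) *If $g>r+\theta^2/(2R)$, then for every $\varphi\in(\underline\varphi,\varphi^M)$ the unique solution invests a proportion above $(\mu-r)/(\sigma^2R)$ on a set of positive measure.*

**Remark 3.2.** By Lemma 3.4, the multiplier in Theorem 3.2 can be found by bisection, as in Bayraktar and Young (2012). Each step requires the solution of one optimal stopping problem for $Y$. We do not claim uniqueness, or adaptedness to the stock price, in the generality of Theorem 3.1.

## 4. Maximizing Utility of Lifetime Consumption

We now let the investor consume at a progressively measurable, locally integrable rate $c_t\ge0$. This adds the term $-c_t\,dt$ to (2.1). Strategies are defined on $[0,\infty)$, and wealth must remain positive. The time of death $\tau_d$ is independent of the strategy, and its hazard rate $\beta(t)$ is continuous, positive and non-decreasing. This includes the exponential and Gompertz–Makeham laws. The investor maximizes

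$$\mathbb E\int_0^{\tau_d}U(c_t)\,dt,\qquad U(c)=\frac{c^{1-R}}{1-R}\ \text{ if }R>1,\qquad U(c)=\log c\ \text{ if }R=1.\tag{4.1}$$

Put $\rho=r+\theta^2/(2R)$ and $v^M=\theta/R$, and define

$$q(t)=\exp\Big(-\frac1R\int_0^t[\beta(s)+(R-1)\rho]\,ds\Big),\qquad\bar q(t)=\int_t^\infty q(s)\,ds,\qquad\nu=\frac q{\bar q}.$$

Because $q$ is log-concave, $\nu$ is non-decreasing. Without constraints, the optimal strategy is $\sigma\pi_t=v^MX_t$ and $c_t=\nu(t)X_t$ (Merton, 1971). We now call a strategy *cautious* if, almost everywhere,

$$0\le\sigma\pi_t\le v^MX_t\qquad\text{and}\qquad c_t\le\nu(t)X_t .$$

The threshold becomes the certainty-equivalent return net of Merton's consumption. Let $\Gamma_t=\exp\int_0^t(\rho-\nu(s))\,ds$, and call a floor *moderate* if $L/\Gamma$ is non-increasing. Write $\omega'\succeq\omega$ if

$$\min_{s\le t}\,\omega'_s/\Gamma_s\ge\min_{s\le t}\,\omega_s/\Gamma_s\qquad\text{for all }t\ge0,$$

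and define ruin constraints on $C([0,\infty);(0,\infty))$ with this order. As in Remark 2.2, the bound $\mathbb P(\tau_L<\tau_d)\le\varphi$ is a closed ruin constraint for every moderate floor. If $\beta$ is constant, then $\rho-\nu=(\rho-\beta)/R$, so constant floors are moderate exactly when $\beta\le\rho$.

Describe a strategy by $v=\sigma\pi/X$ and by its extra saving $\zeta=\nu-c/X$. Put $N=X/\Gamma$ and $j=1-\zeta/\nu$. Then

$$d\log N_t=v_t\,dW_t+\Big[\frac{R-1}2v_t^2-\frac R2(v_t-v^M)^2+\zeta_t\Big]dt.\tag{4.2}$$

We have $c_t=j_tN_t\,e^{\rho t}q(t)/\bar q(0)$. So, up to an increasing affine transformation, (4.1) equals

$$J=\mathbb E\int_0^\infty q(t)\,U(j_tN_t)\,dt.$$

The positive part of the integrand is integrable. This is trivial for $R>1$, and for $R=1$ it follows from the budget inequality $\mathbb E\int_0^\infty e^{-rt}H_tc_t\,dt\le x_0$. In these units, Merton's value at time $t$ is $\bar q(t)U(N_t)$.

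Let $\Lambda(j)=j-1-U(j)+U(1)$, with $\Lambda(0)=\infty$. This function is convex and non-negative, and it vanishes only at $1$. Define the *loss* of a strategy by

$$\mathcal L=\mathbb E\int_0^\infty\bar q(t)\,N_t^{1-R}\Big[\frac R2(v_t-v^M)^2+\nu(t)\Lambda(j_t)\Big]dt.\tag{4.3}$$

**Lemma 4.1.** *Every strategy satisfies $J\le\bar q(0)U(x_0)-\mathcal L$. Cautious strategies give equality.*

*Proof.* By Itô's formula, the process $\int_0^tq\,U(jN)\,ds+\bar q(t)U(N_t)$ has drift equal to minus the integrand in (4.3). Its local martingale part is $\int\bar q\,N^{1-R}v\,dW$.

The inequality is trivial if $J=-\infty$. Otherwise, stop along a localizing sequence, and bound the expected utility after each stopping time by Merton's value. Monotone convergence of the accumulated loss gives the inequality.

For a cautious strategy, $v$ and $\zeta$ are bounded on finite intervals, so the stochastic integral is a martingale. Therefore

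$$\mathbb E\int_0^tq\,U(jN)\,ds\ge\bar q(0)U(x_0)-\mathcal L-\bar q(t)\,\mathbb E\,U(N_t).$$

It remains to check that $\limsup_{t\to\infty}\bar q(t)\,\mathbb E\,U(N_t)\le0$. This is clear for $R>1$. For $R=1$, it follows from (4.2) and $\zeta\le\nu$, which give $\mathbb E\log N_t\le\log(x_0\,\bar q(0)/\bar q(t))$. ∎

**Theorem 4.1.** *Consider (4.1) with $R\ge1$ and a continuous, positive, non-decreasing hazard rate. Let $\mathcal A$ be a ruin constraint, in the sense of this section, for which some feasible strategy has finite expected utility. Then every optimal strategy is cautious. If $\mathcal A$ is closed, an optimal strategy exists.*

*Proof.* Take a feasible strategy with $J>-\infty$. Its loss is finite by Lemma 4.1. Put

$$a_t=\max(1,|v_t|/v^M),\qquad\kappa(t)=\int_0^ta_s^2\,ds\ge t,\qquad\gamma=\kappa^{-1}.$$

As in Lemma 2.2, $\hat W_s=\int_0^{\gamma_s}\operatorname{sgn}(v_t)\,a_t\,dW_t$ is a Brownian motion in $(\mathcal F_{\gamma_s})$. Define a new strategy, at time $s=\kappa(t)$, by

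$$\hat v_s=|v_t|/a_t,\qquad\hat\zeta_s=\zeta_t^+/a_t^2.$$

It is cautious, because $0\le\hat v_s\le v^M$ and $0\le\hat\zeta_s\le\nu(t)\le\nu(s)$. We have

$$a_t^2(\hat v_s-v^M)^2=\big((v^M-|v_t|)^+\big)^2\le(v_t-v^M)^2,\tag{4.4}$$

and the inequality is strict unless $0\le v_t\le v^M$.

By convexity, $m\mapsto m\Lambda(1-\zeta_t^+/m)$ is non-increasing on $[\nu(t),\infty)$. Since $a_t^2\nu(s)\ge\nu(t)$, this gives

$$a_t^2\,\nu(s)\,\Lambda(\hat j_s)\le\nu(t)\,\Lambda\big(1-\zeta_t^+/\nu(t)\big)\le\nu(t)\,\Lambda(j_t).\tag{4.5}$$

The last inequality is strict if $\zeta_t<0$.

By (4.2) and (4.4), the process $\log\hat N_{\kappa(t)}-\log N_t$ starts at zero and is non-decreasing. Hence $\hat X\succeq X$, and the new strategy is feasible. Because $R\ge1$, we also have $\bar q(s)\hat N_s^{1-R}\le\bar q(t)N_t^{1-R}$.

Substitute $s=\kappa(t)$ in the loss of the new strategy, and use (4.4) and (4.5). This gives $\hat{\mathcal L}\le\mathcal L$, with strict inequality unless the original strategy is cautious. By Lemma 4.1, every optimal strategy is cautious.

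For existence, take a maximizing sequence of feasible cautious strategies, and apply Lemma 3.1 with $k^n=c^n/X^n$. The limiting law of wealth is in $\mathcal A$. By Skorokhod's representation, we may assume that the convergence is almost sure. On each finite interval, the following then hold:

- The weights $\bar q\,(N^n)^{1-R}$ converge uniformly.
- The functions $(v^n-v^M)^2$ converge weakly to $v^2-2v^M\bar v+(v^M)^2$, which is at least $(v-v^M)^2$.
- The functions $j^n=k^n/\nu$ converge weakly to $j=k/\nu$.

The function $\Lambda$ is convex and lower semicontinuous. So, by Fatou's lemma, the expression (4.3), evaluated at $v$, $j$ and the limit of $N^n$, is at most $\liminf\mathcal L^n$.

Finally, replace $\bar v$ by $v$ in the drift of the limiting wealth. The result is the wealth of a cautious strategy. The replacement can only raise wealth, so it preserves feasibility and does not raise the weight $N^{1-R}$. By Lemma 4.1, this strategy is optimal. ∎

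**Remark 4.1.** Theorem 4.1 shows that the growth bound $\rho-\nu$ is sufficient in the consumption problem. We have proved sharpness of the threshold only for utility of terminal wealth.
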